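# Exact Prescribed-Time Control of Lossless Linear Systems by Passive Feedback: Shortest Settling Times and the Square-Root Advantage of Nonlinear Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding and Zhou recently stopped a scalar integrator at an exactly prescribed time with a passive nonlinear law modelled on simple harmonic motion (SHM). This paper determines which times can be prescribed by passive output feedback for an arbitrary controllable lossless linear plant of order $n$ with a known model. Two thresholds are characterized: $T_{\mathrm P}$ for all causal passive controllers, and $T_{\mathrm L}$ for linear time-invariant ones. No time below a threshold is possible. Every time above it can be made the exact settling time of all nonzero initial states, by a timed SHM-like law in the first case and by a distributed-delay law in the second. One linear matrix inequality determines $T_{\mathrm L}$ within a factor of 21 in every dimension. For fully actuated mass-spring systems, $T_{\mathrm P}$ is a quarter and $T_{\mathrm L}$ is half of the fundamental period. In general $T_{\mathrm P}\le T_{\mathrm L}\le19\sqrt n\,T_{\mathrm P}$. The order $\sqrt n$ is sharp, even if the linear controller may vary with time.

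## 1 Introduction

Finite-time stability [1] and fixed-time stability [2] bound the settling time. Exact prescribed-time control asks that it equal a given number $T$ for every nonzero initial state. The standard tools of prescribed-time control are time-varying high-gain feedback (THF) [3] and periodic delayed feedback (PDF) [4]. Other designs tune a static feedback to the initial state [5], or obtain a deadbeat response from time-invariant delay elements [6]. Delayed output feedback now gives convergence by any deadline for every controllable and observable linear plant [7].

All these designs are free to supply energy to the plant. Flexible structures and machines in contact with their environment are often controlled under the opposite rule: the controller must be passive. The energy then stays bounded whatever passive dynamics the model has omitted.

Ding and Zhou [8] observed that SHM released from rest reaches zero after a quarter period, whatever its amplitude. They turned this into a nonsingular exact prescribed-time law for $\dot x=u$, and into a sliding mode law for second-order systems. Their scalar law is passive. The closest earlier work is the trap-door absorber of Bupp, Bernstein, Chellaboina and Haddad [9, 10], a tuned oscillator that takes all the energy of a double integrator or a single oscillator and is then switched off. Matched dampers likewise stop certain string networks in finite time [11].

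These examples leave open which deadlines a passive controller can meet for a general plant, and whether the nonlinearity in [8] is of any real use. Recent limits on prescribed-time control come from bounds on the input [12] or on the gain [13]. Passivity bounds neither. This paper answers both questions for finite-dimensional controllable lossless linear plants. The contributions are threefold:

1. The shortest time $T_{\mathrm P}$ over all passive controllers is characterized by an $L^1$ inequality. A SHM-like controller with one energy store, a timer and an online plan attains every larger time exactly (Theorem 1).
2. The shortest time $T_{\mathrm L}$ over linear time-invariant (LTI) passive controllers is characterized by a Gramian condition. An input strictly passive distributed-delay controller attains every larger time exactly (Theorem 2). A semidefinite program has a value $\sigma$ with $\sigma\le T_{\mathrm L}\le21\sigma$, and no linear time-varying passive controller is faster than $\sigma$ (Theorem 3).
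3. Nonlinear passive control is never more than $19\sqrt n$ times faster than LTI passive control (Theorem 4). For each odd $n\ge3$ there is a plant with $T_{\mathrm P}\le4$ on which every linear passive controller needs time at least $\sqrt{2(n-1)}$ (Theorem 5). The fast motion is generated by a version of the law in [8].

Exact settling is proved for the nominal plant, with the controller initially at rest. Attainment of the thresholds themselves is not claimed.

Section 2 fixes the setting. Section 3 treats general passive controllers and introduces the main construction. Section 4 treats linear controllers, Section 5 compares the two classes, and Section 6 concludes.

## 2 Preliminary

### 2.1 Notation

The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$. A star denotes the conjugate transpose and a hat the Laplace transform. Throughout the paper, the plant is

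$$
\dot x=Ax+Bu,\qquad y=B^{\mathrm T}x,\qquad x(0)=x_0\in\mathbf R^n, \tag{1}
$$

where $A^{\mathrm T}=-A$, $B$ has full column rank, and $(A,B)$ is controllable. It is then also observable. Undamped mechanical systems with positive definite energy, force inputs and collocated velocity outputs have this structure in energy coordinates.

Let $\Pi$ be the orthogonal projector onto $\ker B^{\mathrm T}$. A *relaxed motion* is a locally square integrable vector or matrix function $X$ such that $\Pi X$ is absolutely continuous and

$$
\tfrac{\mathrm d}{\mathrm dt}\Pi X=\Pi AX .
$$

An absolutely continuous relaxed motion solves (1) for some input. Translation and mollification preserve relaxed motions.

For $\ell>0$, define

$$
W_\ell(r)=\int_0^r(\ell-s)e^{-As}BB^{\mathrm T}e^{As}\,\mathrm ds,\qquad
S_\ell(r)=e^{Ar}\big(I-W_\ell(r)W_\ell(\ell)^{-1}\big). \tag{2}
$$

The columns of $S_\ell$ are entire solutions of (1), with $S_\ell(0)=I$ and $S_\ell(\ell)=\dot S_\ell(\ell)=0$. For $0\le r<\ell$, controllability gives $W_\ell(\ell)-W_\ell(r)>0$, so $S_\ell(r)$ is invertible.

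### 2.2 Passivity and Exact Fixed-Time Stability

A controller is a causal map from continuous signals $y$ to locally integrable signals $u$, such that the closed loop has an absolutely continuous solution on $[0,\infty)$ from every $x_0$.

**Definition 1.** A controller is *passive* if, for some $\nu\ge0$,

$$
\int_0^tu^{\mathrm T}y\,\mathrm ds\le-\nu\int_0^t|y|^2\,\mathrm ds\qquad\text{for all }y\text{ and all }t\ge 0 .
$$

It is *input strictly passive* if $\nu>0$ is possible. An *LTI passive* controller is one given by $\hat u=-K\hat y$ with $K$ positive real, that is, real on the positive axis, analytic for $\operatorname{Re}s>0$, and satisfying $K+K^*\ge0$ there.

For convolution operators, passivity and positive realness are equivalent [14]. Since $\frac{\mathrm d}{\mathrm dt}|x|^2=2u^{\mathrm T}y$, every passive controller gives

$$
|x(t)|\le|x_0|,\qquad t\ge0. \tag{3}
$$

Thus Lyapunov stability of $x$ is automatic, and the notions used in [8] reduce to the following.

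**Definition 2.** The closed loop is *fixed-time stable (FxTS)* with settling time $T$ if every solution has $x=0$ on $[T,\infty)$. It is *exact fixed-time stable (EFxTS)* with settling time $T$ if, in addition, no solution with $x_0\ne0$ has $x=0$ on $[T',\infty)$ for any $T'<T$.

### 2.3 Factorization of Positive Definite Functions

The following matrix version of the Fejér–Riesz–Akhiezer theorem is the factorization theorem for entire functions in [15], combined with the Paley–Wiener theorem.

**Lemma 1.** Let $\Phi:\mathbf R\to\mathbf C^{n\times n}$ be continuous and vanish outside $[-T,T]$. If its Fourier transform is positive semidefinite, then $\Phi(t)=\int X(r+t)X(r)^*\mathrm dr$ for some $X\in L^2(\mathbf R;\mathbf C^{n\times n})$ vanishing outside $[0,T]$.

## 3 Core Idea

### 3.1 A SHM-Like Lossless Controller

Consider a scalar controller state $\varepsilon$ and the law

$$
u=-\varepsilon v,\qquad \dot\varepsilon=v^{\mathrm T}y,\qquad\varepsilon(0)=0, \tag{4}
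$$

where $v$ is locally bounded and depends causally on $y$. It is passive for every such $v$, because $\int_0^tu^{\mathrm T}y\,\mathrm ds=-\varepsilon(t)^2/2$. In closed loop, $|x|^2+\varepsilon^2$ is constant. For $\dot x=u$, the choice $v=\omega\operatorname{sign}y$ gives the limiting case $\alpha=1$ of the SHM-like system in [8]. In robotics, (4) is known as an energy tank [16].

**Lemma 2.** For $T>0$, the following are equivalent.

(a) Every continuously differentiable $\lambda:[0,T]\to\ker B^{\mathrm T}$ satisfies

$$
|\lambda(0)|\le\int_0^T|\dot\lambda-A\lambda|\,\mathrm dt. \tag{5}
$$

(b) For every $\xi\in\mathbf R^n$ there is a relaxed motion $z$ on $[0,T]$ with $\Pi z(0)=\Pi\xi$, $\Pi z(T)=0$ and $|z|\le|\xi|$ almost everywhere.

It suffices to check (b) for unit vectors $\xi\in\ker B^{\mathrm T}$.

**Proof.** By integration by parts, a bounded $z$ is a relaxed motion with the stated endpoint values if and only if

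$$
\int_0^T(\dot\lambda-A\lambda)^{\mathrm T}z\,\mathrm dt=-\lambda(0)^{\mathrm T}\xi
$$

for all $\lambda$ as in (a). Taking $\xi$ parallel to $\lambda(0)$ shows that (b) implies (a). If (a) holds, then $\dot\lambda-A\lambda\mapsto-\lambda(0)^{\mathrm T}\xi$ is a well-defined functional of norm at most $|\xi|$ on a subspace of $L^1(0,T;\mathbf R^n)$. A Hahn–Banach extension is represented by the required $z$. ∎

Define

$$
T_{\mathrm P}=\inf\{T>0:\text{ condition (a) holds}\}.
$$

Condition (a) persists when $T$ increases. The finiteness of $T_{\mathrm P}$ will follow from Theorems 2 and 3.

**Theorem 1.** Consider the plant (1).

(i) If a passive controller makes the closed loop FxTS with settling time $T$, then $T\ge T_{\mathrm P}$.

(ii) For every $T>T_{\mathrm P}$ there is a causal, time-dependent choice of $v$ in (4) that makes the closed loop EFxTS with settling time $T$. Moreover, $x(t)\neq0$ on $[0,T)$ whenever $x_0\ne0$.

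**Proof.** By (3), the closed-loop solutions verify condition (b). This proves (i).

For (ii), choose $T_1\in(T_{\mathrm P},T)$ and put $h=(T-T_1)/3$. On $[0,h]$ take $v=y$, so that $\dot\varepsilon=|y|^2$. Let $x_0\ne0$. Then $x$ does not vanish on $[0,h]$, since it solves a linear equation with continuous coefficients. By observability, $\varepsilon(h)>0$, and $\xi=x(h)$ is a known linear function of the record of $(u,y)$ on $[0,h]$. Put

$$
\rho=\big(|\xi|^2+\varepsilon(h)^2\big)^{1/2}>|\xi|.
$$

We next plan a motion from $\xi$. Let $\phi$ be a smooth probability density supported in $[0,h]$, and put $M=\int\phi(s)e^{-As}\mathrm ds$. If $\phi$ is concentrated near zero, then $M$ is invertible and $\xi'=M^{-1}\xi$ satisfies $|\xi'|<\rho$.

Apply (b) to $\xi'$ on $[0,T_1]$. Extend the resulting $z$ by $e^{At}\xi'$ for $t<0$ and by zero for $t>T_1$. This is a relaxed motion on $\mathbf R$. Hence $\phi*z$ is a smooth solution of (1). It has norm at most $|\xi'|$, equals $\xi$ at time zero, and vanishes from time $T_1+h$ on.

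Start this solution at time $h$, so that it vanishes by time $T-h$. At the first time its norm is at most a small number $\mu>0$, switch to the motion given by (2), with $\ell\in[h,T]$ the time remaining until $T$. The matrices $S_\ell(r)$ are uniformly bounded for these $\ell$ and $0\le r\le\ell$. For small $\mu$ we therefore obtain a solution $\bar x$ on $[h,T]$, with bounded input $\bar u$, such that

$$
0<|\bar x(t)|<\rho\quad(h\le t<T),\qquad \bar x(T)=0 .
$$

Put $\bar\varepsilon=(\rho^2-|\bar x|^2)^{1/2}$. Take $v=-\bar u/\bar\varepsilon$ on $(h,T]$ and $v=0$ afterwards. On $[h,T]$ the closed loop is a linear equation in $(x,\varepsilon)$, and $(\bar x,\bar\varepsilon)$ is its unique solution. After $T$ the plant stays at rest.

The same recipe defines $v$ for an arbitrary signal $y$, provided that we take $v=0$ after time $h$ when $\varepsilon(h)=0$ or $\xi=0$. ∎

### 3.2 Embedding the Plant in a Delay Line

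A linear controller cannot plan separately for each initial state. Its design will start from one family of motions that visits all directions equally.

**Definition 3.** An *excursion of length $T$* is a real relaxed motion $X$ on $\mathbf R$, with any finite number of columns, that vanishes outside $[0,T]$. Its *Gramian* is $G(X)=\int XX^{\mathrm T}\mathrm dt$. It is *balanced* if $G(X)=I$. It is *regular* if it is Lipschitz on $[0,T]$ and $X(T)=0$.

Define

$$
T_{\mathrm L}=\inf\{T>0:\text{ a balanced excursion of length }T\text{ exists}\}.
$$

Let $X$ be regular and balanced. Then $\dot X=AX+BV$ on $[0,T]$ with $V$ bounded, and $X(0)=BE$ for some matrix $E$. Put $Z=\int_0^TVX^{\mathrm T}\mathrm dr$. Integrating the derivative of $XX^{\mathrm T}$ gives

$$
BZ+Z^{\mathrm T}B^{\mathrm T}=-BEE^{\mathrm T}B^{\mathrm T}.
$$

Right multiplication by $\Pi$ shows that $Z\Pi=0$. Hence there is a matrix $D$ with

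$$
\int_0^TVX^{\mathrm T}\mathrm dr=-DB^{\mathrm T},\qquad D+D^{\mathrm T}=EE^{\mathrm T}. \tag{6}
$$

With all signals set to zero at negative times, define the controller

$$
u(t)=-Dy(t)-\int_0^T\big(k_y(\theta)y(t-\theta)+k_u(\theta)u(t-\theta)\big)\mathrm d\theta, \tag{7}
$$

whose bounded kernels are

$$
k_y(\theta)=V(\theta)E^{\mathrm T}+\int_\theta^TV(r)V(r-\theta)^{\mathrm T}\mathrm dr,\qquad
k_u(\theta)=\int_\theta^TV(r)X(r-\theta)^{\mathrm T}B\,\mathrm dr .
$$

Both (7) and the closed loop are linear Volterra equations of the second kind, so they have unique solutions.

**Lemma 3.** The controller (7) is passive. The closed loop satisfies

$$
x(t)=\Phi(t)x_0,\qquad\Phi(t)=\int X(r+t)X(r)^{\mathrm T}\mathrm dr, \tag{8}
$$

and both $x$ and $u$ vanish for $t\ge T$.

**Proof.** Integration along characteristics shows that (7) is realized by the following transport equation on $0\le r\le T$:

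$$
\begin{aligned}
&w_t+w_r=-V(r)^{\mathrm T}y-X(r)^{\mathrm T}Bu,\qquad w(t,0)=-E^{\mathrm T}y,\qquad w(0,\cdot)=0,\\
&u=-Dy+\int_0^TVw\,\mathrm dr .
\end{aligned} \tag{9}
$$

The next two identities hold for smooth $y$ vanishing near zero. In integrated form they extend to all $y$ by density.

Let $\zeta=\int_0^TXw\,\mathrm dr$. Integration by parts, $G(X)=I$ and (6) give

$$
\dot\zeta=-BEE^{\mathrm T}y+A\zeta+B(u+Dy)+BD^{\mathrm T}y-Bu=A\zeta .
$$

Thus $\zeta\equiv0$. Consequently,

$$
\begin{aligned}
\frac{\mathrm d}{\mathrm dt}\frac12\int_0^T|w|^2\mathrm dr
&=\tfrac12|E^{\mathrm T}y|^2-\tfrac12|w(t,T)|^2-y^{\mathrm T}(u+Dy)-u^{\mathrm T}B^{\mathrm T}\zeta\\
&=-u^{\mathrm T}y-\tfrac12|w(t,T)|^2,
\end{aligned}
$$

which proves passivity.

In closed loop, put $f(t,r)=w(t,r)+X(r)^{\mathrm T}x(t)$. Since $A^{\mathrm T}=-A$, we have $f_t+f_r=0$ and $f(t,0)=0$. Therefore $f(t,r)=X(r-t)^{\mathrm T}x_0$. As $\zeta=0$, we have $x=\int_0^TXf\,\mathrm dr$, which is (8). For $t\ge T$ the function $f$ vanishes almost everywhere, and hence so do $x$, $w$ and $u$. ∎

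**Remark 1.** The plant and the controller together form one delay line, which empties in time $T$. This is a synthesis counterpart of the translation representation of Lax and Phillips [17]. In an implementation one may add $-X(r)^{\mathrm T}\zeta$ to the transport equation in (9). This leaves (7) unchanged and gives $\dot\zeta=(A-I)\zeta$, so errors in $\zeta$ decay.

**Example 1.** For $\dot x=u$, take $X(r)=\sqrt{3/T}\,(1-r/T)$. Then (7) becomes

$$
u(t)=-\frac{3}{2T}x(t)+\int_0^T\left(\frac{3\theta}{T^3}x(t-\theta)+\frac{3(T^2-\theta^2)}{2T^3}u(t-\theta)\right)\mathrm d\theta ,
$$

and $x(t)=x_0(1-t/T)^2(1+t/(2T))$ on $[0,T]$. Both thresholds are zero here, which is why no restriction on $T$ appears for the scalar system in [8].

### 3.3 Perturbation of Balanced Excursions

A balanced excursion need not be regular, and (8) need not settle exactly at $T$. The next lemma lets us correct both defects at an arbitrarily small cost in time. Let $\mathcal S$ be the linear span of the Gramians of all excursions.

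**Lemma 4.** If $T>T_{\mathrm L}$, the Gramians of the excursions of length $T$ that are smooth on $\mathbf R$ cover a neighborhood of $I$ in $\mathcal S$.

**Proof.** These Gramians form a convex cone, since excursions can be scaled and placed side by side. Suppose that $I$ is not in its interior. Then some nonzero $Q\in\mathcal S$ satisfies $\operatorname{tr}Q\le0$ and $\operatorname{tr}(QG)\ge0$ for all $G$ in the cone. By mollification, the form $\int z^{\mathrm T}Qz\,\mathrm dt$ is nonnegative on all vector excursions supported in $(0,T)$.

Choose a balanced $X$ supported in $[a,b]\subset(0,T)$. The values of the form on its columns sum to $\operatorname{tr}Q$, so they all vanish. By the Cauchy–Schwarz inequality,

$$
\int_a^bX^{\mathrm T}Qz\,\mathrm dt=0 \tag{10}
$$

for every excursion $z$ supported in $(0,T)$. By controllability, every solution of (1) on $[a,b]$ extends to such an excursion.

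Put $\Lambda(t)=\int_t^\infty e^{A(t-s)}QX(s)\,\mathrm ds$, so that $\dot\Lambda=A\Lambda-QX$. For a solution $z$ with input $u$, (10) gives

$$
-\Lambda(a)^{\mathrm T}z(a)=\int_a^b\Lambda^{\mathrm T}Bu\,\mathrm dt .
$$

Both $z(a)$ and $u$ are arbitrary. Hence $\Lambda$ is supported in $[a,b]$ and $\Lambda=\Pi\Lambda$.

Fix $h\in\mathbf R$. The functions $\Lambda(t+h)^{\mathrm T}X(t)$ and $X(t+h)^{\mathrm T}\Lambda(t)$ involve $X$ only through $\Pi X$, so they are absolutely continuous. Both have compact support and derivative $-X(t+h)^{\mathrm T}QX(t)$. Thus

$$
\Lambda(s)^{\mathrm T}X(t)=X(s)^{\mathrm T}\Lambda(t)\qquad\text{for all }s,t .
$$

Multiply on the right by $X(t)^{\mathrm T}$ and integrate in $t$. This gives $\Lambda=P^{\mathrm T}X$, where $P=\int\Lambda X^{\mathrm T}\mathrm dt$. Substituting into the definition of $P$ gives $P=P^{\mathrm T}$. Since $P=\Pi P$, also $P=P\Pi$.

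It follows that $\dot\Lambda=PAX$, so $(PA-AP+Q)X=0$. As $X$ is balanced, $Q=AP-PA$. Every vector excursion $z$ then satisfies

$$
\frac{\mathrm d}{\mathrm dt}z^{\mathrm T}Pz=-z^{\mathrm T}Qz .
$$

Integration shows that $Q$ is orthogonal to $\mathcal S$, a contradiction. ∎

## 4 Exact Prescribed-Time Linear Passive Control

### 4.1 Design of the Control Law

**Theorem 2.** Consider the plant (1).

(i) If an LTI passive controller makes the closed loop FxTS with settling time $T$, then a balanced excursion of length $T$ exists. In particular, $T\ge T_{\mathrm L}$.

(ii) For every $T>T_{\mathrm L}$ there is an input strictly passive controller (7) that makes the closed loop EFxTS with settling time $T$.

**Proof.** (i) Write $x(t)=\Phi(t)x_0$. The function $R=\hat\Phi$ is entire, and

$$
R(s)=\big(sI-A+BK(s)B^{\mathrm T}\big)^{-1},\qquad\operatorname{Re}s>0. \tag{11}
$$

The inverse of a positive real matrix is positive real, so

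$$
F(\omega):=R(\mathrm i\omega)+R(\mathrm i\omega)^*\ge0.
$$

This is the Fourier transform of $\Phi$ extended by $\Phi(-t)=\Phi(t)^{\mathrm T}$. Lemma 1 gives $X$, supported in $[0,T]$, with $F=\hat X\hat X^*$ and $\int XX^*\mathrm dt=I$.

From (11), $\Pi(sI-A)R=\Pi$ and $R(sI-A)\Pi=\Pi$. The matrix $\mathrm i\omega I-A$ is skew-Hermitian, so

$$
\Pi(\mathrm i\omega I-A)F=\Pi-\Pi=0 .
$$

Hence $\Pi(\mathrm i\omega I-A)\hat X=0$, and $[\operatorname{Re}X,\ \operatorname{Im}X]$ is a balanced excursion.

(ii) Take $S=S_T$ from (2). Put $Y=[SB,\ SA-\dot S]$ on $[0,T]$ and $Y=0$ elsewhere. Its columns solve (1) on $[0,T]$, with $\Pi Y(0)=0$ and $Y(T)=0$. Thus $Y$ is a regular excursion. Moreover $G(Y)>0$: if $\lambda^{\mathrm T}Y\equiv0$, then $\lambda^{\mathrm T}S(r)=\lambda^{\mathrm T}e^{Ar}$, and $S(T)=0$ forces $\lambda=0$.

Fix $T'\in(T_{\mathrm L},T)$. For small $\mu>0$, Lemma 4 provides a smooth excursion $X_0$ of length $T'$ with $G(X_0)=I-\mu^2G(Y)$. Apply Lemma 3 to the regular balanced excursion $X=[X_0,\ \mu Y]$.

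*Exactness.* For $T'\le t\le T$,

$$
\Phi(t)=\mu^2\int_0^{T-t}Y(r+t)Y(r)^{\mathrm T}\mathrm dr .
$$

The right side extends to an entire function of $t$ whose value at zero is invertible. For $x_0\neq0$, the state therefore has only finitely many zeros in $[T',T]$. Its settling time is exactly $T$.

*Strict passivity.* The transfer matrix $K$ of (7) is positive real, and meromorphic on $\mathbf C$. On the imaginary axis, away from its poles, (8) and (11) give

$$
RB(K+K^*)B^{\mathrm T}R^*=R+R^*=\hat X\hat X^*\ge\mu^2\hat Y\hat Y^* . \tag{12}
$$

Write $\dot\Phi=A\Phi+B\Psi$ for $t>0$, where $\Psi$ is bounded and supported in $[0,T]$. Then $(sI-A)RB=B(I+\hat\Psi B)$. Since $\hat Y=[\hat SB,\ I-\hat S\,(sI-A)]$, we obtain

$$
RB=\hat Y\Gamma,\qquad\Gamma=\begin{bmatrix}I+\hat\Psi B\\ RB\end{bmatrix}.
$$

On the axis, $\|\Gamma\|\le c$ for some constant $c$. Hence $RBB^{\mathrm T}R^*\le c^2\hat Y\hat Y^*$. Away from the poles $RB$ has full column rank, so (12) yields $K+K^*\ge(\mu/c)^2I$ almost everywhere on the axis.

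A nonnegative harmonic function in a half-plane dominates the Poisson integral of its boundary values. Therefore $K-\nu I$ is positive real for $\nu=\mu^2/(2c^2)$. ∎

**Remark 2.** Unlike THF and PDF, the law (7) has no time-varying gain. Suppose that the controller of Theorem 2 is connected to any other passive plant, linear or not, with storage $H\ge0$. Then $H(t)+\nu\int_0^t|y|^2\mathrm ds\le H(0)$ along solutions. If instead a disturbance $d$ is added to the state equation in (1), linearity, time invariance and (3) give $|x(t)|\le\int_{t-T}^t|d|\,\mathrm ds$ for $t\ge T$.

The next consequence extends the isochronous energy transfer of [9, 10] to every plant (1), using finitely many harmonic oscillators.

**Corollary 1.** For every $T>T_{\mathrm L}$ there is a finite-dimensional lossless controller

$$
\dot z=A_cz-C_c^{\mathrm T}y,\qquad u=C_cz+D_cy,\qquad z(0)=0,
$$

with $A_c$ and $D_c$ skew-symmetric, such that $x(T)=0$ for all $x_0$. Disconnecting it at time $T$ leaves the plant at rest.

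**Proof.** Let $X$ be a balanced excursion of length $T$ and put $F=\hat X\hat X^*$. Then $\int F\,\mathrm d\omega=2\pi I$ and $\int e^{\mathrm i\omega T}F\,\mathrm d\omega=0$. Each $F(\omega)$ is a sum of matrices $\xi\xi^*$ with $\Pi(\mathrm i\omega I-A)\xi=0$.

In finite dimensions, the integral of a function with values in a convex cone lies in that cone. Thus finitely many such pairs $(\omega_j,\xi_j)$ satisfy

$$
\sum_j\xi_j\xi_j^*=I,\qquad\sum_je^{\mathrm i\omega_jT}\xi_j\xi_j^*=0 .
$$

Regard $\Omega=\operatorname{diag}(\mathrm i\omega_j)$ and $C:a\mapsto\operatorname{Re}\sum_ja_j\xi_j$ as real linear maps. Then $\Omega$ is skew-symmetric, and

$$
CC^{\mathrm T}=I,\qquad Ce^{\Omega T}C^{\mathrm T}=0,\qquad \Pi C\Omega=\Pi AC .
$$

Choose orthonormal coordinates $(x,z)$ in which $C=[I,\ 0]$. The last identity gives $\Omega_{11}=A+BD_cB^{\mathrm T}$ and $\Omega_{12}=BC_c$, with $D_c$ skew-symmetric. With $A_c=\Omega_{22}$, the closed-loop matrix is $\Omega$. ∎

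### 4.2 A Dimension-Free Estimate of the Threshold

Define

$$
\sigma=\inf\big\{\gamma:\ 0\le\Sigma\le\gamma I,\ \ \Pi(A\Sigma-\Sigma A+I)\Pi\le0\ \text{ for some }\Sigma=\Sigma^{\mathrm T}\big\}. \tag{13}
$$

This semidefinite program is feasible. Indeed, choose a state feedback with Hurwitz closed-loop matrix $A_1$, and solve $A_1\Sigma+\Sigma A_1^{\mathrm T}=-I$.

**Theorem 3.** For every plant (1),

$$
\sigma\le T_{\mathrm L}\le21\sigma .
$$

Moreover, if a passive controller makes the closed loop FxTS with settling time $T$, and $x(t)$ depends linearly on $x_0$, then $T\ge\sigma$.

**Proof.** Let $x(t)=\Phi(t)x_0$. By (3), $\Sigma=\int_0^T\Phi\Phi^{\mathrm T}\mathrm dt$ satisfies $0\le\Sigma\le TI$. Integrating the derivative of $\Pi\Phi\Phi^{\mathrm T}\Pi$ gives $\Pi(A\Sigma-\Sigma A)\Pi=-\Pi$. Hence $T\ge\sigma$. Theorem 2(ii) then gives $T_{\mathrm L}\ge\sigma$.

For the upper bound, fix $\gamma>\sigma$. We construct a balanced excursion of length $21\gamma$.

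*Step 1: decay in both time directions.* After scaling, we may take $0\le\Sigma\le\gamma I$ with the last inequality in (13) strict on $\ker B^{\mathrm T}$. Finsler's lemma gives $A\Sigma-\Sigma A+I\le2\beta BB^{\mathrm T}$ for some $\beta>0$. Put

$$
\Sigma_+=\gamma I+\Sigma,\qquad\Sigma_-=2\gamma I-\Sigma,\qquad A_\pm=\pm A-\beta BB^{\mathrm T}\Sigma_\pm^{-1}.
$$

Then $\gamma I\le\Sigma_\pm\le2\gamma I$ and $A_\pm\Sigma_\pm+\Sigma_\pm A_\pm^{\mathrm T}\le-I$. Hence

$$
\|e^{A_\pm t}\|\le\sqrt2\,e^{-t/(4\gamma)},\qquad\int_0^\infty e^{A_\pm t}e^{A_\pm^{\mathrm T}t}\,\mathrm dt\le2\gamma I .
$$

*Step 2: starting and stopping.* We use Russell's forward-backward construction [18]. Let $\tau=10\gamma\ln2$ and $P_\pm=e^{A_\pm\tau}$, so that $\|P_\pm\|\le1/4$. On $[0,\tau]$, put

$$
U_\pm(t)=\big(e^{A_\pm t}-e^{A_\mp(\tau-t)}P_\pm\big)(I-P_\mp P_\pm)^{-1}.
$$

Then $U_\pm(0)=I$ and $U_\pm(\tau)=0$. Both $U_+(t)$ and $U_-(\tau-t)$ solve (1). For every unit vector $\lambda$,

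$$
\|U_\pm^{\mathrm T}\lambda\|_{L^2(0,\tau)}\le\frac{1+1/4}{1-1/16}\sqrt{2\gamma}=\frac43\sqrt{2\gamma}.
$$

Therefore the order-preserving map

$$
\mathcal E(W)=\int_0^\tau\big(U_+WU_+^{\mathrm T}+U_-WU_-^{\mathrm T}\big)\mathrm dt
$$

has norm at most $64\gamma/9$ on symmetric matrices. Integrating the derivatives of $\Pi U_\pm WU_\pm^{\mathrm T}\Pi$ also gives

$$
\Pi\big(A\mathcal E(W)-\mathcal E(W)A\big)\Pi=-\Pi W\Pi+\Pi W\Pi=0. \tag{14}
$$

*Step 3: balancing.* Put $L=21\gamma-2\tau$. Then $L>7.13\gamma>64\gamma/9$. Thus $W\mapsto(I-\mathcal E(W))/L$ is a contraction of the set $\{0\le W\le I/L\}$ into itself, with positive definite values. Its fixed point satisfies

$$
W>0,\qquad LW+\mathcal E(W)=I .
$$

By (14), $\Pi(AW-WA)\Pi=0$. Hence $AW-WA=-BZ-Z^{\mathrm T}B^{\mathrm T}$ for some $Z$. As in covariance assignment [19], the matrix $A_0=A+BZW^{-1}$ satisfies $A_0W+WA_0^{\mathrm T}=0$. So $C(t)=e^{A_0t}W^{1/2}$ solves (1) and has $CC^{\mathrm T}\equiv W$.

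Concatenate $U_-(\tau-t)C(0)$, $C(t)$ and $U_+(t)C(L)$, with durations $\tau$, $L$ and $\tau$. The result is an excursion of length $21\gamma$ with Gramian $\mathcal E(W)+LW=I$. ∎

**Remark 3.** The lower bounds $T\ge T_{\mathrm P}$ and $T\ge\sigma$ use passivity only through (3). They therefore hold for state feedback that satisfies (3) as well. In particular, a linear THF or PDF law that settles before $\sigma$ must raise the energy of some trajectory above its initial value. Among linear passive controllers, time variation gains at most a factor of 21.

## 5 Comparison of Linear and Nonlinear Passive Control

### 5.1 Quarter-Period and Half-Period Bounds

Define

$$
\delta=\min\big\{|(A-\mathrm i\omega I)\lambda|:\ \omega\in\mathbf R,\ \lambda\in\mathbf C^n,\ B^{\mathrm T}\lambda=0,\ |\lambda|=1\big\},
$$

with $\delta=\infty$ if $B$ is square. The Hautus test gives $\delta>0$.

**Theorem 4.** For every plant (1),

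$$
\frac{\pi}{2\delta}\le T_{\mathrm P},\qquad
\frac\pi\delta\le T_{\mathrm L}\le\frac{21\sqrt{2n}}{\delta},\qquad
T_{\mathrm P}\le T_{\mathrm L}\le19\sqrt n\,T_{\mathrm P}.
$$

**Proof.** Theorems 1(i) and 2(ii) give $T_{\mathrm P}\le T_{\mathrm L}$. If $B$ is square, then $\sigma=0$ and both thresholds vanish. Otherwise let $(\omega,\lambda)$ attain $\delta$, and put $g=(A-\mathrm i\omega I)\lambda$. Minimality in $\omega$ gives $\mathrm i\omega=\lambda^*A\lambda$, so $g\perp\lambda$. For any relaxed motion $X$, the function $c=e^{-\mathrm i\omega t}\lambda^*X$ satisfies

$$
\dot c=-e^{-\mathrm i\omega t}g^*X. \tag{15}
$$

Let $T>T_{\mathrm P}$. Apply Lemma 2(b) to $\operatorname{Re}\lambda$ and $\operatorname{Im}\lambda$. This gives a complex relaxed motion with $|X|\le1$, $c(0)=1$ and $c(T)=0$. By (15) and Bessel's inequality, $|c|^2+|\dot c|^2/\delta^2\le1$. Thus $\arccos|c|$ grows at rate at most $\delta$, and $T\ge\pi/(2\delta)$.

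Next let $X$ be a balanced excursion of length $T$. Then $c(0)=c(T)=0$, $\int|c|^2\mathrm dt=1$ and $\int|\dot c|^2\mathrm dt=\delta^2$. Wirtinger's inequality gives $T\ge\pi/\delta$.

For the upper bound, take an orthonormal basis with $Ae_k=\mathrm i\omega_ke_k$. Every symmetric $P=\Pi P\Pi$ satisfies

$$
\|AP-PA\|_{\mathrm F}^2=\sum_k|(A-\mathrm i\omega_kI)Pe_k|^2\ge\delta^2\|P\|_{\mathrm F}^2 .
$$

On such matrices, $P\mapsto PA-AP$ is the adjoint of $\Sigma\mapsto\Pi(A\Sigma-\Sigma A)\Pi$. Hence $\Pi(A\Sigma-\Sigma A)\Pi=-\Pi$ has a symmetric solution with $\|\Sigma\|_{\mathrm F}\le\sqrt n/\delta$.

The eigenvalues of $\Sigma$ lie in an interval of length at most $\sqrt2\|\Sigma\|_{\mathrm F}$. Adding a multiple of $I$ therefore gives $\sigma\le\sqrt{2n}/\delta$. Theorem 3 and the inequality $42\sqrt2/\pi<19$ complete the proof. ∎

**Remark 4.** The first estimate adapts the Mandelstam–Tamm speed limit [20]. For one oscillator, the second reduces to Bohman's extremal problem for compactly supported characteristic functions [21].

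**Corollary 2.** Consider $\mathsf M\ddot q+\mathsf Kq=u$, $y=\dot q$, with $\mathsf M,\mathsf K>0$ and lowest natural frequency $\omega_1$. Then

$$
T_{\mathrm P}=\frac{\pi}{2\omega_1},\qquad T_{\mathrm L}=\frac{\pi}{\omega_1}.
$$

**Proof.** In modal energy coordinates $x=(\xi,p)$, the plant is $\dot\xi_k=\omega_kp_k$, $\dot p_k=-\omega_k\xi_k+(B_2u)_k$, with $B_2$ invertible. Thus $\ker B^{\mathrm T}=\{p=0\}$ and $\delta=\omega_1$. Theorem 4 gives both lower bounds.

The relaxed motion

$$
\xi_k(t)=\xi_k(0)\cos\omega_1t,\qquad p_k(t)=-\frac{\omega_1}{\omega_k}\xi_k(0)\sin\omega_1t
$$

verifies Lemma 2(b) at $T=\pi/(2\omega_1)$.

The Rayleigh quotient on $H_0^1(0,\pi/\omega_1)$ takes every value in $[\omega_1^2,\infty)$. Choose $\psi_k$ in this space with $\int\psi_k^2=1$ and $\int\dot\psi_k^2=\omega_k^2$. Let the $k$th column of $X$ equal $(\psi_k,\dot\psi_k/\omega_k)$ in mode $k$ and zero in the other modes. Since $\int\psi_k\dot\psi_k=0$, this excursion is balanced. ∎

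### 5.2 An Extremal Example

Consider a unit mass, driven by the force $u$, that carries $N$ masses $\omega_k^{-2}$ on unit springs. In energy coordinates $p\in\mathbf R$ and $z\in\mathbf C^N\cong\mathbf R^{2N}$,

$$
\dot z_k=\mathrm i\omega_kz_k+p,\qquad\dot p=-\eta+u,\qquad\eta=\operatorname{Re}\sum_{k=1}^Nz_k,\qquad y=p. \tag{16}
$$

Let $\omega_k=\kappa\alpha_k$, where $\kappa>0$ and the numbers $\alpha_k>0$ are rationally independent. If $u=p=0$ on an interval, then $\eta=0$ there, and hence $z=0$. So (16) is observable, and is a plant (1) of order $n=2N+1$.

**Theorem 5.** The plant (16) has $\sigma\ge2\sqrt N$ for every $\kappa$. For fixed $N$ and $\alpha_1,\dots,\alpha_N$, it has $T_{\mathrm P}\le4$ for all sufficiently large $\kappa$. For such $\kappa$, every linear passive controller, time-varying or not, needs time at least $\sqrt{(n-1)/8}\;T_{\mathrm P}$.

**Proof.** Here $|B|=1$, and $a=AB$ is orthogonal to $B$ with $|a|=\sqrt N$. The nonzero eigenvalues of $\Pi A-A\Pi=aB^{\mathrm T}+Ba^{\mathrm T}$ are $\pm\sqrt N$. Taking the trace in (13) gives

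$$
-2N\ge\operatorname{tr}\big((\Pi A-A\Pi)\Sigma\big)\ge-\gamma\sqrt N .
$$

Hence $\sigma\ge2\sqrt N$.

By Lemma 2, it remains to steer every unit vector $z(0)$ to $z(4)=0$, with $p$ as the input, while keeping $p^2+|z|^2\le1$. On $[0,3.9]$ use the SHM-like law

$$
p=-\varepsilon\operatorname{sat}(\kappa\eta),\qquad\dot\varepsilon=\eta\operatorname{sat}(\kappa\eta),\qquad\varepsilon(0)=0,
$$

where $\operatorname{sat}$ is the unit saturation. Then $|z|^2+\varepsilon^2=1$ and $|p|\le\varepsilon$, so the constraint holds. Also $\dot\varepsilon\ge|\eta|-1/\kappa$.

We claim that $z(3.9)\to0$ as $\kappa\to\infty$, uniformly in $z(0)$. Put $c_k=e^{-\mathrm i\omega_kt}z_k$. Then $|\dot c|$ and $|\dot\varepsilon|$ are at most $\sqrt N$. Along any sequence of initial states with $\kappa\to\infty$, a subsequence of $(c,\varepsilon)$ therefore converges uniformly to a Lipschitz pair $(\tilde c,\tilde\varepsilon)$. It satisfies $|\tilde c|^2+\tilde\varepsilon^2=1$ and $\tilde\varepsilon(0)=0$.

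Approximate $\tilde c$ by step functions and apply the Kronecker–Weyl equidistribution theorem to the integrals of $|\eta|$. This gives, for almost every $t$,

$$
\dot{\tilde\varepsilon}(t)\ge\mathbf E|\chi|,\qquad\chi=\sum_k|\tilde c_k(t)|\cos\theta_k,
$$

where the $\theta_k$ are independent uniform angles. We have $\mathbf E\chi^2=|\tilde c|^2/2$ and $\mathbf E\chi^4\le3(\mathbf E\chi^2)^2$. As in the usual proof of Khintchine's inequality, Hölder's inequality yields

$$
\dot{\tilde\varepsilon}\ge\frac{(\mathbf E\chi^2)^{3/2}}{(\mathbf E\chi^4)^{1/2}}\ge\sqrt{\frac{1-\tilde\varepsilon^2}{6}}\qquad\text{while }\tilde\varepsilon<1 .
$$

Thus $\tilde\varepsilon$ reaches one within the quarter period $\sqrt6\,\pi/2<3.9$, whatever $N$ is. It is nondecreasing, so it stays there. This proves the claim.

On $[3.9,4]$, the real controllability Gramian of $\dot c_k=e^{-\mathrm i\omega_kt}p$ tends to $I/20$. For large $\kappa$, the minimum-energy input steers $z$ to zero with $|p|+|z|\le C_N|z(3.9)|$, where $C_N$ does not depend on $\kappa$. By the claim, the constraint also holds on this interval once $\kappa$ is large. Hence $T_{\mathrm P}\le4$. The last assertion follows from Theorem 3. ∎

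## 6 Conclusion

For controllable lossless linear plants, the times that passive output feedback can prescribe exactly have been determined up to the endpoint, both for arbitrary and for linear time-invariant controllers. The quarter period of SHM is the true speed limit of fully actuated mass-spring systems. Time variation improves on LTI passive control by at most a constant factor, whereas nonlinearity can improve on it by a factor of order $\sqrt n$ and no more. The nonlinear controller constructed here uses a timer and plans online. Whether a simple autonomous law can approach $T_{\mathrm P}$ for every plant remains open.
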